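# Finding Nearly Invariant Koopman Subspaces of Optimal Size via Barrier Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite Koopman model needs a space of observables that contains the quantities to be predicted and is almost closed under the dynamics. We determine how large such a space must be. For every bounded Koopman operator $\mathcal K$, any finite-dimensional space containing $s$ seed observables can be pruned to dimension $N$, keeping the seeds, while its squared leakage grows by at most $100\|\mathcal K\|^2s/N$. The pruning takes polynomial time and assumes no block structure, spectral gap, normality or smoothness. Thus, when $\|\mathcal K\|\le1$, $O(s/\varepsilon^2)$ observables achieve leakage $O(\varepsilon)$ whenever any finite number achieves leakage $\varepsilon$. The premise holds for every stochastic system with a compact Koopman operator, whatever its state dimension and noise level. A noisy doubling map shows that the order $s/\varepsilon^2$ is optimal. For a fixed number of seeds, we deduce an additive approximation scheme for the best subspace of an arbitrary dictionary, and we show that multiplicative approximation is NP-hard. The main tool is a new singular value inequality for rectangular matrix pencils.

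## 1 Introduction

A nonlinear system $\mathbf x_{k+1}=\mathbf F(\mathbf x_k)$ acts linearly on functions of its state through the Koopman operator $\mathcal Kf=f\circ\mathbf F$. For a Markov process the same role is played by $\mathcal Kf(\mathbf x)=\mathbb E[f(\mathbf x_1)\mid \mathbf x_0=\mathbf x]$. Extended Dynamic Mode Decomposition (EDMD) [2] compresses $\mathcal K$ to a finite-dimensional space $V$ of observables. The worst-case error of this model is the *leakage*

$$\delta(V)=\|(I-P_V)\mathcal KP_V\|,$$

where $P_V$ is the orthogonal projection onto $V$. A useful model has small dimension and small leakage, and it contains prescribed *seed* observables, such as state coordinates.

**The closure problem.** Hong, Li, Colbrook and Lyu [1] treat this as a ranking problem. They order a large dictionary by personalized PageRank (PPR) from the seeds and keep the top $N$ observables, aiming to make the bottom-left block of the EDMD matrix small. Their detection theorem applies when some permutation of the dictionary already has such a block. They list invariant structures beyond subsets of the dictionary as an open direction.

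Once linear combinations are allowed, a basic question arises: *how many observables must be added to the seeds to bring the leakage down to $\varepsilon$?* Each added observable must itself be predicted, so the obvious procedure of adding Koopman images need not make any progress. One might expect the answer to depend on the state dimension, the dictionary size or the non-normality of $\mathcal K$. We prove a bound that depends on none of them.

**Our approach.** We keep the seeds, the ranking and the bottom-left block of [1], but we rank an orthonormal basis of our own choosing. The ranking is built from the bottom. At each step we discard an approximate left eigenvector of the current EDMD matrix that is orthogonal to the seeds. Each discarded vector leaves a small residual, and the difficulty is that residuals can accumulate in one direction. An integral identity over the complex plane shows that some approximate eigenvector always has a residual that avoids the heavily loaded directions. A barrier function keeps track of that load.

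**Contributions.**

1. **Small blocks always exist.** Every EDMD matrix $K$ has an orthonormal basis, beginning with the $s$ seeds, in which the bottom-left block at every cut $N\ge s$ has norm at most $10\|K\|\sqrt{s/N}$. Algorithm 1 finds it in polynomial time (Theorem 1).
2. **A sharp closure law.** For every bounded Koopman operator, the best squared leakage in dimension $N$ is within $100\|\mathcal K\|^2s/N$ of the best over all finite dimensions (Theorem 2). The constant $100$ cannot be replaced by any number below $1$ (Theorem 3).
3. **Selection from an arbitrary dictionary.** For a fixed number of seeds, the best subspace of dimension at most $N$ can be found to any fixed additive error in polynomial time. No polynomial multiplicative factor is attainable unless P = NP (Theorem 4).
4. **Finite-sample guarantees.** For a bounded orthonormal dictionary of size $\tilde N$ and stationary data, $O(\tilde N(N/s)\log\tilde N)$ independent snapshot pairs suffice, also for stochastic systems (Theorem 5).

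### 1.1 Related work

**Koopman subspace selection.** Haseli and Cortés [3] and Shah and Cortés [4] prune a dictionary span until a tolerance on principal angles is met. Conradie et al. [5] truncate a principal angle decomposition. These methods certify the space they return, but they do not bound the leakage attainable at a given dimension with prescribed observables retained. Zhang, Wu and Noé [6] minimize a related Frobenius objective by Riemannian optimization. The unconditional bound in [1] controls discounted leakage from the seeds by the PPR mass outside the selected set. It does not bound $\delta(V)$, which can be close to $1$ for every sub-dictionary of size $N$ (Section 4).

**Operator theory and control.** For a normal operator, one can cut the spectrum into $O(\varepsilon^{-2})$ cells and split each seed accordingly. This classical construction, used in the Weyl–von Neumann–Berg theorem [7], gives dimension $O(s/\varepsilon^2)$. It relies on orthogonal spectral projections, which dissipative and nonreversible systems generally lack. Indeed, a general matrix need not have any nontrivial almost *reducing* subspace [8].

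Halmos [9] introduced quasitriangular operators, those for which any seeds lie in finite-dimensional spaces of arbitrarily small leakage. Apostol, Foiaş and Voiculescu [10] characterized them by the Fredholm index. These results give no rate. To our knowledge, Theorem 1 is the first bound polynomial in $1/\varepsilon$ and independent of the matrix size, even for one seed.

A single unweighted pruning step is essentially Eising's description of the distance to uncontrollability [11]. The trace of our identity (4) expresses the known fact that the kernel bundle of a controllable system has degree equal, up to sign, to the order of the system [12]. Our proof needs the full matrix identity. The barrier argument is adapted from Batson, Spielman and Srivastava [13].

## 2 Algorithm

**Koopman operator and EDMD.** Let $\mathcal F=L^2(\mu)$ be the space of complex-valued observables, and assume that $\mathcal K$ is bounded on $\mathcal F$. A linearly independent dictionary $\psi_1,\dots,\psi_{\tilde N}$ spans $\mathcal F_{\tilde N}$. Its first $s\ge1$ elements are the seeds, and they span $\mathcal S$. After Gram–Schmidt we may assume that the dictionary is orthonormal and identify $\mathcal F_{\tilde N}$ with $\mathbb C^{\tilde N}$. The population EDMD matrix $K=[\langle\mathcal K\psi_j,\psi_i\rangle]_{i,j}$ is the compression of $\mathcal K$ to this space.

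We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal complement of $W$ in $V$ is $V\ominus W$.

**Leakage.** Let $\mathcal K_V=P_V\mathcal K|_V$. Every normalized eigenpair $(\lambda,f)$ of $\mathcal K_V$ satisfies $\|\mathcal Kf-\lambda f\|\le\delta(V)$. If $\|\mathcal K\|\le1$, telescoping also gives

$$\|\mathcal K^jf-\mathcal K_V^jf\|\le j\,\delta(V)\|f\|\qquad(f\in V,\ j\ge1).$$

The invariance proximity of [4] divides the one-step error by $\|\mathcal Kf\|$ instead of $\|f\|$. The two quantities agree for measure-preserving maps and are comparable whenever $\mathcal K$ is bounded below.

**Algorithm: barrier pruning.** Put $u_n=20s/n$ and

$$\mathbb S=\{(a,b)\in\mathbb C\times[0,1]:|a|^2+b^2=1\}.$$

A point of this hemisphere represents the candidate eigenvalue $a/b$.

> **Algorithm 1** (Ranking observables by barrier pruning)
>
> **Input:** a nonzero matrix $K\in\mathbb C^{\tilde N\times\tilde N}$ and the number $s$ of seeds.
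>
> **Step 1.** Set $A=K/\|K\|$, $V_{\tilde N}=\mathbb C^{\tilde N}$ and $B_{\tilde N}=0$.
>
> **Step 2.** For $n=\tilde N,\tilde N-1,\dots$, as long as $n>100s$, let $A_n$ be the compression of $A$ to $V_n$ and do the following on $V_n$.
>
> - (a) Set $T=(u_{n-1}I-B_n)^{-1}$, $\ \Delta=\operatorname{tr}(u_nI-B_n)^{-1}-\operatorname{tr}T$, and $R=T+2T^2/\Delta$.
> - (b) Find $(a_n,b_n)\in\mathbb S$ and a unit vector $w_n\in V_n\ominus\mathcal S$ such that $r_n=(a_nI-b_nA_n)^*w_n$ satisfies $r_n^*Rr_n\le1$.
> - (c) Set $V_{n-1}=V_n\ominus\mathbb Cw_n$, and let $B_{n-1}$ be the compression of $B_n+r_nr_n^*$ to $V_{n-1}$.
>
> **Step 3.** Choose an orthonormal basis $w_1,w_2,\dots$ of the remaining space that begins with the seeds.
>
> **Output:** the ranking $w_1,\dots,w_{\tilde N}$ and the spaces $V_N=\operatorname{span}\{w_1,\dots,w_N\}$.

The matrix $B_n$ records the residuals created so far, and $R$ penalizes directions in which $B_n$ approaches the barrier $u_n$. For fixed $(a,b)$, the best $w$ in Step 2(b) is a singular vector. It suffices to try the $O(n^2)$ points of a $1/(10n)$-net of $\mathbb S$. If $K=0$, any ranking will do.

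## 3 Theoretical results

Section 3.1 states the closure law, Section 3.2 treats optimal selection, and Section 3.3 treats finite data. Section 3.4 presents the key lemma. Theorem 3 is proved in Section 4, and all other proofs are in Appendix A.

### 3.1 Small off-diagonal blocks and the closure law

**Theorem 1 (Small blocks at every cut).** *For every $K$ and every $1\le s\le\tilde N$, Algorithm 1 succeeds using $O(\tilde N^3)$ singular value decompositions and matrix operations of size at most $\tilde N$. For every $s\le N\le\tilde N$, the space $V_N$ contains the seeds, and the bottom-left block $K^{21}_N=(I-P_{V_N})KP_{V_N}$ satisfies*

$$\|K^{21}_N\|\le10\,\|K\|\sqrt{s/N}.\tag{1}$$

*If $K$ is the population EDMD matrix, then*

$$\delta(V_N)^2\le\delta(\mathcal F_{\tilde N})^2+100\,\|K\|^2\,s/N.\tag{2}$$

Since $K_N^{21}$ has rank at most $N$, the Frobenius objective of [1] satisfies $\|K_N^{21}\|_F^2\le100s\|K\|^2$ at every cut. Without seeds, a Schur decomposition makes all bottom-left blocks vanish. Theorem 1 bounds the cost of prescribing the first $s$ Schur vectors.

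To remove the dictionary from the statement, define

$$\delta_N=\inf\{\delta(V):\mathcal S\subset V\subset\mathcal F,\ \dim V\le N\},\qquad\delta_\infty=\inf_N\delta_N.$$

**Theorem 2 (Closure law).** *For every bounded $\mathcal K$, every $s$ seeds and every $N\ge s$,*

$$\delta_\infty^2\le\delta_N^2\le\delta_\infty^2+100\,\|\mathcal K\|^2\,s/N.\tag{3}$$

**(i)** *If $\mathcal K$ is compact, then $\delta_N\le10\|\mathcal K\|\sqrt{s/N}$. Along any complete dictionary beginning with the seeds, the output of Algorithm 1 satisfies this bound up to an error that vanishes as $\tilde N\to\infty$.*

**(ii)** *Let $\mathcal F$ be separable and infinite-dimensional. Exactly one of the following holds.*

- *For all seeds and all $N\ge s$, $\ \delta_N\le10\|\mathcal K\|\sqrt{s/N}$.*
- *Some $\mathcal K-\lambda I$ is semi-Fredholm of negative index, and $\delta_\infty>0$ for some seeds.*

Part (i) covers every finite Markov chain and every stationary Markov process with a square-integrable transition density. An example is any measurable map of a torus perturbed by Gaussian noise. With $\mu$ stationary we have $\|\mathcal K\|=1$, so the bound contains no parameter of the system. Inequality (3) also rules out slow closure for deterministic systems: if the leakage tends to zero at all, it does so at rate $N^{-1/2}$ or faster.

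**Theorem 3 (Optimality).** *Let $1\le s\le N$ and $c<1$. There are a stationary Markov process on the circle with compact Koopman operator, and $s$ seeds, for which $\delta_N\ge c\sqrt{s/N}$.*

### 3.2 Finding the best subspace of a dictionary

A dictionary with large leakage may still contain a good subspace. Define

$$\mathrm{OPT}_N=\min\{\delta(V):\mathcal S\subset V\subset\mathcal F_{\tilde N},\ \dim V\le N\},$$

and call the spaces in this minimum *feasible*. Here the dictionary need not be orthonormal. The input is the rational Gram matrix of the functions $\psi_i$ and $\mathcal K\psi_i$, scaled so that $\|\mathcal Kf\|\le\|f\|$ on $\mathcal F_{\tilde N}$.

**Theorem 4 (Approximability).**

**(i)** *For fixed $s$ and $\eta>0$, a polynomial-time algorithm finds a feasible $V$ with $\delta(V)\le\mathrm{OPT}_N+\eta$, for every system, every dictionary and every $N\ge s$.*

**(ii)** *Fix $c\in\mathbb N$. Unless P = NP, no algorithm running in time polynomial in the input size and $1/\eta$ finds a feasible $V$ with $\delta(V)\le\tilde N^c\,\mathrm{OPT}_N+\eta$. This holds even for one seed, a stable linear map and linear observables.*

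Part (i) follows by applying Theorem 1 to the unknown optimizer, which confines the search to dimension $O(s/\eta^2)$.

### 3.3 Finite-sample guarantees

Suppose that $\mu$ is stationary and that the dictionary is orthonormal with $|\psi_i|\le D$. Let $(\mathbf x^{(j)},\mathbf y^{(j)})$, $j\le M$, be independent transitions with $\mathbf x^{(j)}\sim\mu$. With the row vector $\boldsymbol\Psi=[\psi_1,\dots,\psi_{\tilde N}]$, set

$$\widehat K=\frac1M\sum_{j=1}^M\boldsymbol\Psi(\mathbf x^{(j)})^*\boldsymbol\Psi(\mathbf y^{(j)}).$$

This is the EDMD matrix formed with the known Gram matrix $I$.

**Theorem 5 (End-to-end guarantee).** *Let $s\le N\le\tilde N$ and $\rho\in(0,1)$. If $M\ge4\tilde ND^2(N/s)\log(2\tilde N/\rho)$, then with probability at least $1-\rho$, Algorithm 1 applied to $\widehat K$ gives*

$$\delta(V_N)^2\le\delta(\mathcal F_{\tilde N})^2+144\,s/N.$$

### 3.4 Sketch of proof for Theorem 1

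The proof rests on the following inequality.

**Lemma 6 (Pencil inequality).** *Let $E,G\in\mathbb C^{k\times(k+s)}$ with $k,s\ge1$. There are $(a,b)\in\mathbb S$ and a unit vector $w\in\mathbb C^k$ such that*

$$\|(aE-bG)^*w\|^2\le\frac{s}{k^2}\left(\|E\|_F^2+\|G\|_F^2\right).$$

Applied without weights, the lemma gives a pruning step with $\|r_n\|^2=O(s/n)$. Adding these costs gives only $O(s\log(\tilde N/N))$, which is useless.

The gain comes from the Frobenius norms on the right. They allow an arbitrary weight $R\succ0$ to be absorbed into the pencil, which gives a residual with

$$r_n^*Rr_n\le\frac{2s}{(n-s)^2}\operatorname{tr}R.$$

This is the cost that a vector of squared length $O(s/n)$ would incur on average if its direction were uniformly random. The barrier turns it into the bound $\|B_N\|=O(s/N)$, which controls $\|K_N^{21}\|^2$.

## 4 Example: the noisy doubling map

This example proves Theorem 3 and compares subspace selection with subset selection. Consider $x\mapsto2x+\xi\pmod1$, for which Lebesgue measure is stationary. The noise $\xi$ is a centered Gaussian with standard deviation $2^{-j}$, where $j$ is drawn uniformly from $\{\ell+1,\dots,2\ell\}$ at each step. On the Fourier modes $e_k(x)=e^{2\pi ikx}$,

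$$\mathcal Ke_k=\omega(k)e_{2k},\qquad\omega(k)=\frac1\ell\sum_{j=\ell+1}^{2\ell}\exp(-2\pi^24^{-j}k^2).$$

The operator is compact because $\omega(k)\to0$ as $|k|\to\infty$. Telescoping gives $0\le\omega(k)-\omega(2k)\le1/\ell$. For fixed $k$, $\omega(k)\to1$ as $\ell\to\infty$. Take the seeds $e_1,e_3,\dots,e_{2s-1}$.

**All subspaces: proof of Theorem 3.** The operator $Q=\mathcal K^*\mathcal K-\mathcal K\mathcal K^*$ is diagonal. Its entry is $\omega(k)^2$ for odd $k$, and $\omega(k)^2-\omega(k/2)^2\ge-2/\ell$ for even $k$.

Let $P$ be the projection onto a space $V\supset\mathcal S$ of dimension at most $N$. A standard trace estimate, as in Berger and Shaw [14], gives

$$N\delta(V)^2\ge\|(I-P)\mathcal KP\|_F^2=\|\mathcal KP\|_F^2-\|P\mathcal KP\|_F^2\ge\|\mathcal KP\|_F^2-\|P\mathcal K\|_F^2=\operatorname{tr}(PQ).$$

Splitting $P=P_{\mathcal S}+(P-P_{\mathcal S})$, we obtain

$$\operatorname{tr}(PQ)\ge\sum_{i=1}^s\omega(2i-1)^2-\frac{2N}\ell.$$

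The right side tends to $s$ as $\ell\to\infty$. ∎

**Sub-dictionaries.** A set of $N$ Fourier modes containing $e_1$ omits one of $e_2,e_4,\dots,e_{2^N}$. Its leakage is therefore at least $\omega(2^N)$, which tends to $1$ as $\ell\to\infty$. This applies to every subset selection rule, including PPR. It also applies to delay dictionaries of the seeds, which here consist of Fourier modes up to scaling. Given a sufficiently large Fourier dictionary, Algorithm 1 returns leakage at most $11\sqrt{s/N}$.

**No noise.** For the deterministic doubling map, $\mathcal K$ is an isometry whose range is orthogonal to $e_1$. On any finite-dimensional $V\ni e_1$, the compression $\mathcal K_V$ is not onto, so it has a kernel and $\delta(V)=1$. This is Halmos's obstruction [9], and it shows that the term $\delta_\infty$ in (3) is needed. Arbitrarily small Gaussian noise removes it.

## 5 Conclusions

Closing $s$ observables to accuracy $\varepsilon$ takes $\Theta(s/\varepsilon^2)$ observables in the worst case, among Koopman operators of norm one that admit finite closure to arbitrary accuracy. One ranking of the dictionary span achieves this order at all sizes at once.

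The bound concerns the final model. The initial dictionary may still have to be large, and the selected observables are complex linear combinations of its elements. Three questions remain open:

- What is the best constant in (1)? It lies between $1$ and $10$.
- Does the same rate hold with real observables?
- When no dimension limit is imposed, can the least leakage inside a dictionary be approximated within $\eta$ in time polynomial in $1/\eta$?

## Appendix A: Proofs

### A.1 The pencil inequality

*Goal.* We prove Lemma 6.

*Strategy.* Green's theorem writes the $k\times k$ identity as an integral of matrices of rank at most $s$. We test this formula against two matrices and apply Cauchy–Schwarz.

**Proof of Lemma 6.** Let $\tau$ be the minimum of $\|(aE-bG)^*w\|$ over $(a,b)\in\mathbb S$ and unit vectors $w$. We may assume $\tau>0$. For $z\in\mathbb C$ set

$$L=zE-G,\qquad H=LL^*,\qquad L^+=L^*H^{-1},\qquad\Pi=I-L^+L.$$

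These are smooth functions of $z$, since $H\succeq\tau^2(1+|z|^2)I$. The matrix $\Pi$ is the orthogonal projection onto $\ker L$ and has rank $s$. Moreover,

$$(L^+)^*L^+=H^{-1},\qquad\|L^+\|^2\le\frac1{\tau^2(1+|z|^2)}.$$

*Step 1: an integral identity.* Write $\bar\partial=\partial/\partial\bar z$. We have $\bar\partial L=0$ and $\bar\partial L^*=E^*$, so

$$\bar\partial L^+=E^*H^{-1}-L^*H^{-1}LE^*H^{-1}=\Pi E^*H^{-1}.$$

From $LL^+=I$ we get $zEL^+=I+GL^+=I+O(1/|z|)$. With $dA$ denoting area measure, Green's theorem gives

$$\frac1\pi\int_{|z|\le t}\bar\partial(EL^+)\,dA=\frac1{2\pi i}\oint_{|z|=t}EL^+\,dz\longrightarrow I\qquad(t\to\infty).$$

Hence

$$\frac1\pi\int_{\mathbb C}E\,\Pi\,E^*H^{-1}\,dA=I_k.\tag{4}$$

The integral converges absolutely. Indeed, $L\Pi=0$ means $zE\Pi=G\Pi$, so the integrand is $O(|z|^{-4})$.

*Step 2: Cauchy–Schwarz.* For a constant $k\times k$ matrix $Z$, put $Y_Z(z)=L^+ZE\Pi$. Then

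$$\operatorname{tr}(Y_I^*Y_Z)=\operatorname{tr}(\Pi E^*H^{-1}ZE\Pi)=\operatorname{tr}(ZE\Pi E^*H^{-1}).$$

By (4), $\frac1\pi\int\operatorname{tr}(Y_I^*Y_Z)\,dA=\operatorname{tr}Z$. In particular, $\frac1\pi\int\|Y_I\|_F^2\,dA=k$. Therefore

$$|\operatorname{tr}Z|^2\le k\cdot\frac1\pi\int_{\mathbb C}\|Y_Z\|_F^2\,dA.\tag{5}$$

*Step 3: the choice of $Z$.* Since $\tau>0$, $E$ has full row rank, and we may take $Z=(EE^*+GG^*)^{-1/2}$. The block matrix $[ZE\ \ ZG]$ has orthonormal rows, so $\|Z(E+\bar zG)\|^2\le1+|z|^2$. Also $(E+\bar zG)\Pi=(1+|z|^2)E\Pi$. Together these give

$$\|ZE\Pi\|^2\le\frac1{1+|z|^2}.$$

As $Y_Z$ has rank at most $s$,

$$\|Y_Z\|_F^2\le s\,\|L^+\|^2\|ZE\Pi\|^2\le\frac{s}{\tau^2(1+|z|^2)^2}.$$

Since $\frac1\pi\int(1+|z|^2)^{-2}dA=1$, inequality (5) yields $(\operatorname{tr}Z)^2\le ks/\tau^2$. Hölder's inequality for the eigenvalues of $Z$ gives $k^3\le(\operatorname{tr}Z)^2\operatorname{tr}Z^{-2}$. Thus

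$$\tau^2\le\frac{s}{k^2}\operatorname{tr}Z^{-2}=\frac s{k^2}\left(\|E\|_F^2+\|G\|_F^2\right).\qquad∎$$

### A.2 Small blocks and the closure law

*Goal.* We prove Theorems 1 and 2.

*Strategy.* A bound on the barrier potential makes Step 2(b) feasible, and Step 2(b) in turn preserves that bound.

**Proof of Theorem 1.** Inequality (1) is trivial for $N\le100s$, so assume $\tilde N>100s$. We show by downward induction, for $100s\le n\le\tilde N$, that

$$0\preceq B_n\prec u_nI,\qquad\Phi_n:=\operatorname{tr}(u_nI-B_n)^{-1}\le\phi_n:=\frac{n(n-1)}{4s}.\tag{6}$$

At $n=\tilde N$ we have $B_n=0$ and $\Phi_n=n^2/(20s)\le\phi_n$. Now suppose that (6) holds for some $n>100s$. Put

$$h=u_{n-1}-u_n=\frac{20s}{n(n-1)},\qquad\text{so that}\quad h\phi_n=5.$$

*Step 1: a good direction exists.* The resolvent identity gives

$$\Delta=h\operatorname{tr}\big[(u_nI-B_n)^{-1}T\big]\ge h\operatorname{tr}T^2>0.$$

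Hence $\operatorname{tr}R\le\phi_n+2/h\le0.35\,n^2/s$.

Let $J:V_n\to V_n\ominus\mathcal S$ be the orthogonal projection, and set $E=JR^{1/2}$ and $G=JA_nR^{1/2}$. These are $(n-s)\times n$ matrices. Since $\|A_n\|\le1$,

$$\|E\|_F^2+\|G\|_F^2\le2\operatorname{tr}R\le0.7\,n^2/s.$$

For $w\in V_n\ominus\mathcal S$ and $r=(aI-bA_n)^*w$, we have $(aE-bG)^*w=R^{1/2}r$. Lemma 6 therefore provides $(a,b)$ and a unit vector $w$ with

$$\|R^{1/2}r\|^2\le\frac{0.7\,n^2}{(n-s)^2}\le\frac{0.7}{0.99^2}<0.85^2.$$

The map $(a,b)\mapsto aE-bG$ is Lipschitz with constant at most $(\|E\|_F^2+\|G\|_F^2)^{1/2}\le n$. So some point of a $1/(10n)$-net gives $\|R^{1/2}r\|\le0.95$. Step 2(b) thus succeeds after $O(n^2)$ singular value decompositions.

*Step 2: the barrier is preserved.* Write $r=r_n$. The condition $r^*Rr\le1$ reads

$$r^*T^2r\le\tfrac12\Delta\,(1-r^*Tr).$$

It implies $r^*Tr<1$, and hence

$$B_n+rr^*\prec u_{n-1}I.\tag{7}$$

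By the Sherman–Morrison formula,

$$\operatorname{tr}(u_{n-1}I-B_n-rr^*)^{-1}=\operatorname{tr}T+\frac{r^*T^2r}{1-r^*Tr}\le\operatorname{tr}T+\frac\Delta2=\frac{\Phi_n+\operatorname{tr}T}2.$$

Compression to $V_{n-1}$ preserves (7). By Cauchy interlacing, it does not increase this trace.

The eigenvalues of $T$ are $x/(1+hx)$, where $x$ runs over the eigenvalues of $(u_nI-B_n)^{-1}$. This function of $x$ is concave and increasing, so

$$\operatorname{tr}T\le\frac{\phi_n}{1+h\phi_n/n}=\frac n{n+5}\,\phi_n.$$

Since $n\ge20$, we conclude that

$$\Phi_{n-1}\le\Big(1-\frac5{2(n+5)}\Big)\phi_n\le\Big(1-\frac2n\Big)\phi_n=\phi_{n-1}.$$

This completes the induction.

*Step 3: the barrier bounds the block.* For $n>100s$, (7) gives $\|r_n\|^2<u_{n-1}\le1/5$. On the other hand, $\|r_n\|\ge|a_n|-b_n$. If $b_n<1/\sqrt5$, then $|a_n|>2/\sqrt5$, and these two bounds contradict each other. Thus $b_n^2\ge1/5$.

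Let $N\ge100s$ and let $v\in V_N$ be a unit vector. For each $n>N$ we have $v\in V_n$ and $v\perp w_n$, so $r_n^*v=-b_nw_n^*Av$. Therefore

$$\|(I-P_{V_N})Av\|^2=\sum_{n>N}|w_n^*Av|^2\le5\sum_{n>N}|r_n^*v|^2=5\,v^*B_Nv\le5u_N=\frac{100s}N.$$

This proves (1).

For (2), let $v\in V_N$. The residual $(I-P_{V_N})\mathcal Kv$ is the orthogonal sum of $(I-P_{\mathcal F_{\tilde N}})\mathcal Kv$ and $K_N^{21}v$. The first term has norm at most $\delta(\mathcal F_{\tilde N})\|v\|$. ∎

**Proof of Theorem 2.** Let $W\supset\mathcal S$ be finite-dimensional. If $\dim W\le N$, then $\delta_N\le\delta(W)$. Otherwise apply (2) with $W$ as the dictionary span. Taking the infimum over $W$ proves (3).

For (i), the projections $P_{\mathcal F_{\tilde N}}$ converge strongly to $I$. Compactness gives

$$\delta(\mathcal F_{\tilde N})\le\|(I-P_{\mathcal F_{\tilde N}})\mathcal K\|\longrightarrow0,$$

and (2) applies.

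For (ii), we use two published results about a bounded operator on a separable infinite-dimensional complex Hilbert space. It is quasitriangular if and only if $\delta_\infty=0$ for every finite-dimensional $\mathcal S$ [9]. It fails to be quasitriangular if and only if some $\mathcal K-\lambda I$ is semi-Fredholm with $\dim\ker(\mathcal K-\lambda I)<\dim\ker(\mathcal K-\lambda I)^*$ [10]. Combining these with (3) proves the dichotomy. ∎

### A.3 Approximability

*Goal.* We prove Theorem 4.

*Strategy.* In bounded dimension, leakage depends on boundedly many quadratic forms. For hardness, distinct eigenvalues force a nearly invariant subspace to select coordinates. This allows us to adapt Natarajan's reduction for sparse approximation [16].

**Proof of Theorem 4(i).** We use the following result of Bienstock [15]. Consider a fixed number of rational quadratic inequalities in any number of real variables, one of them strictly convex. Given $\xi>0$, one can either certify infeasibility or find a point violating each inequality by at most $\xi$, in time polynomial in the input size and $\log(1/\xi)$.

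Apply Theorem 1 inside an optimal space. It gives a feasible $V^\circ$ with

$$d:=\dim V^\circ\le d_0:=\min\{N,\max(s,\lceil400s/\eta^2\rceil)\},\qquad\delta(V^\circ)\le\mathrm{OPT}_N+\eta/2.$$

We try each $d$ between $s$ and $d_0$. The unknown is a tuple $f=(f_1,\dots,f_d)$ in $\mathcal F_{\tilde N}$ with $f_1,\dots,f_s\in\mathcal S$. Let $\Gamma(f)$ be the $2d\times2d$ Gram matrix of $(f,\mathcal Kf)$. Its entries are quadratic forms in the real and imaginary parts of the dictionary coefficients of $f$. If its first diagonal block $\Gamma_{11}$ is invertible, then $\operatorname{span}f$ is feasible and

$$\delta(\operatorname{span}f)^2=\lambda_{\max}\big(\Gamma_{11}^{-1}(\Gamma_{22}-\Gamma_{21}\Gamma_{11}^{-1}\Gamma_{12})\big).$$

For an orthonormal tuple $f^\circ$ spanning $V^\circ$, we have $\Gamma_{11}=I$, and all entries of $\Gamma$ have modulus at most $1$. Measure the distance between Gram matrices by the largest difference in a real or imaginary part of an entry. By uniform continuity, there is a rational $\xi=\xi(d,\eta)>0$ with the following property. If $\Gamma(f)$ is within $3\xi$ of $\Gamma(f^\circ)$, then $\operatorname{span}f$ is feasible and has leakage at most $\delta(V^\circ)+\eta/2$.

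Enumerate a $\xi$-net of these bounded Gram matrices. Its size depends only on $d$ and $\eta$. For each net point $\Gamma_0$, apply Bienstock's algorithm to the conditions that $\Gamma(f)$ is within $\xi$ of $\Gamma_0$ and that $\sum_i\|f_i\|^2\le d$. These are $O(d^2)$ inequalities, and the last is strictly convex.

For a net point within $\xi$ of $\Gamma(f^\circ)$, the system is feasible, and the returned tuple has Gram matrix within $3\xi$ of $\Gamma(f^\circ)$. Output the best feasible span found. ∎

**Proof of Theorem 4(ii).** In the NP-complete problem Exact Cover by 3-Sets, we are given $m\ge q$ triples in a set of size $3q$, with indicator vectors $\chi_1,\dots,\chi_m$. The question is whether $q$ of them cover the set. Put

$$t=\tfrac14(m+1)^{-c-1},\qquad\gamma=\frac{t^2}{28m^3},\qquad\theta=\frac t{12m^2}.$$

*The system.* Let $x_0\in\mathbb R$, $g\in\mathbb R^{3q}$ and $g'\in\mathbb R^m$ be independent standard Gaussians. Set

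$$x_i=\langle\chi_i,g\rangle+tg_i'\quad(1\le i\le m),\qquad y=\langle\mathbf 1,g\rangle.$$

Let $\mu$ be the law of the state $(x_0,\dots,x_m,y)$, which is a nondegenerate Gaussian. For $v\in\mathbb C^m$ with Euclidean norm $|v|$,

$$t|v|\le\Big\|\sum_iv_ix_i\Big\|\le2\sqrt m\,|v|.\tag{8}$$

On linear observables define $\mathcal Lx_0=\gamma y$, $\mathcal Lx_i=i\,x_i$ for $1\le i\le m$, and $\mathcal Ly=0$. Any $f=v_0x_0+\sum_iv_ix_i+v'y$ satisfies $\|f\|^2\ge|v_0|^2+t^2|v|^2$. With (8), this gives $\|\mathcal L\|\le3m^2/t$.

Let $\mathbf F$ be the linear map whose Koopman operator acts on linear observables as $\frac12I+\theta\mathcal L$. In whitened coordinates, its singular values lie in $[\frac14,\frac34]$. Hence $\mathbf F$ is stable, the image of $\mu$ has bounded density with respect to $\mu$, and $\mathcal K$ is bounded. Take the dictionary $x_0,\dots,x_m$, the seed $x_0$, and $N=q+1$.

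*A cover gives small leakage.* If $\mathcal I$ indexes an exact cover, then $\|y-\sum_{i\in\mathcal I}x_i\|=t\sqrt q$. The span of $x_0$ and these $x_i$ shows that

$$\mathrm{OPT}_N\le\theta\gamma t\sqrt q\le\tilde N^{-c}\theta\gamma/4.$$

*Small leakage gives a cover.* Suppose that a feasible $V$ has $\delta(V)\le\theta\gamma/2$. Write $V=\mathbb Cx_0\oplus W$, where $W\subset\operatorname{span}\{x_1,\dots,x_m\}$ and $\dim W\le q$. Since $x_0$ is orthogonal to the other coordinates,

$$\operatorname{dist}(y,W)\le\tfrac12,\qquad\operatorname{dist}(\mathcal Lf,W)\le\tfrac\gamma2\|f\|\quad(f\in W).$$

Let $P$ be the Euclidean projection onto the coefficient space of $W$, and let $\Lambda=\operatorname{diag}(1,\dots,m)$. By (8) and the self-adjointness of $\Lambda$,

$$\|\Lambda P-P\Lambda\|=\|(I-P)\Lambda P\|\le\zeta:=\gamma\sqrt m/t.$$

Thus $|P_{ij}|\le\zeta$ for $i\ne j$, so $P$ is within $m\zeta$ of its diagonal part. Each diagonal entry is then within $m\zeta$ of $0$ or $1$. Consequently some coordinate projection $P_{\mathcal I}$ satisfies $\|P-P_{\mathcal I}\|\le2m\zeta<1$, and $|\mathcal I|=\dim W\le q$.

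The orthogonal projection of $y$ onto $W$ has norm at most $\sqrt{3m}$. By (8), its distance from $\operatorname{span}\{x_i:i\in\mathcal I\}$ is at most

$$2\sqrt m\cdot2m\zeta\cdot\frac{\sqrt{3m}}t\le\frac14.$$

So $y$ is within $3/4$ of that span. If an element $j$ were uncovered by $\mathcal I$, the coefficient of $g_j$ would force this distance to be at least $1$. Hence $\mathcal I$ is a cover.

With $\eta=\theta\gamma/4$, the proposed algorithm therefore returns leakage at most $\theta\gamma/2$ exactly when a cover exists. Since $1/\eta$ is polynomial in $m$, this would give P = NP. ∎

### A.4 Finite samples

**Proof of Theorem 5.** Stationarity gives $\|\mathcal K\|\le1$, so the claim is trivial if $N\le100s$. Otherwise put $t=\sqrt{s/N}<1/10$ and $\kappa=\tilde ND^2\ge1$.

Each summand $X=\boldsymbol\Psi(\mathbf x)^*\boldsymbol\Psi(\mathbf y)$ has mean $K$ and satisfies $\|X-K\|\le2\kappa$. Both $\mathbf x$ and $\mathbf y$ have law $\mu$, so $\mathbb EXX^*\preceq\kappa I$ and $\mathbb EX^*X\preceq\kappa I$. The same bounds hold after centering.

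The matrix Bernstein inequality [17, Theorem 1.6] applies to independent centered $\tilde N\times\tilde N$ matrices of norm at most $b$ whose two variance sums have norm at most $v$. It states that their sum has norm at least $x$ with probability at most $2\tilde N\exp(-x^2/(2v+2bx/3))$. Taking $x=Mt$, $v=M\kappa$ and $b=2\kappa$ gives

$$\mathbb P\big(\|\widehat K-K\|\ge t\big)\le2\tilde N\exp\Big(-\frac{Mt^2}{4\kappa}\Big)\le\rho.$$

Outside this event, (1) applied to $\widehat K$ yields

$$\|(I-P_{V_N})KP_{V_N}\|\le10(1+t)t+t\le12t.$$

The orthogonal decomposition used for (2) completes the proof. ∎
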